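\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Short proofs of consistency in quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artiles, Gill and Gu\c{t}\u{a} gave consistency theorems for two estimators
of a quantum state from homodyne data. We prove both by elementary means.
For the pattern function projection estimator, a second difference formula
replaces the asymptotics of special functions, and lowers the variance bound
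in dimension $N$ from $N^{7/3}/n$ to $N^2/n$. For the sieve maximum
likelihood estimator, we derive the exponential inequality under the original
entropy integral condition directly from Markov's inequality. The idea is to
chain along decreasing upper brackets, which makes adaptive truncation
unnecessary. A short addition shows that this estimator is consistent for
every state.
\end{abstract}

\section{Introduction}

Since the experiment of \citet{Smithey}, physicists have been able to measure
a pulse of light along any chosen direction of its phase plane. Repeating the
measurement in random directions gives an i.i.d.\ sample whose density depends
linearly on the state of the light, an infinite matrix $\rho$. \citet{AGG},
henceforth AGG, studied two ways to recover $\rho$ from $n$ observations. Both
produce an $N\times N$ matrix, where $N$ grows with $n$. The main results of
AGG are a consistency theorem for each, and each rests on a substantial piece
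of outside work.

The first method, pattern function projection (PFP), estimates every matrix
element by the sample mean of a known function. AGG obtain consistency in
Hilbert--Schmidt norm for $N=o(n^{3/7})$ and in trace norm for
$N=o(n^{3/10})$. The work lies in the bound
$\sum_{j,k\le N}\|f_{j,k}\|_\infty^2=O(N^{7/3})$ on the pattern functions,
which \citet{GG} derive from Plancherel--Rotach asymptotics. The same bound is
used by \citet{Kahn} and, recently, by \citet{STK}. \citet{ABM} obtain related
bounds from estimates for Laguerre polynomials. We treat the whole matrix of
pattern functions at once. It is an integral of second differences of a rank
one matrix, and the formula for the derivative of a Hermite function is enough
to bound it. This allows $N=o(n^{1/2})$ and $N=o(n^{1/3})$ respectively.

The second method is sieve maximum likelihood (SML). Here AGG give an
exponential bound on the Hellinger error under a condition on the bracketing
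entropy integral, by appeal to the general theory of \citet{WS} and
\citet{Geer}. That theory cuts the model into shells around the truth and
proves a maximal inequality on each shell. The maximal inequality combines
chaining, Bernstein's inequality and the adaptive truncation of
\citet{Ossiander}; see \citet{Pollard} and \citet{GL} for later treatments.
We keep only the chaining. If a density is approximated by a decreasing
sequence of upper brackets, all increments after the first are nonpositive.
A nonpositive variable has a sub-Gaussian upper tail governed by its second
moment \citep{Maurer}, so there is nothing to truncate. The shells are not
needed either, because the deviation allowed for the first increment can
depend on that increment. Nested brackets and the one-sided tail bound are
both well known, but we are not aware of their having been combined for this
purpose.

Section~\ref{sec.problem} states the model and the inversion formula on which
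the PFP estimator is based. Section~\ref{sec.estimation} proves the two
theorems and their consequences for states and Wigner functions. One symbol in
the SML theorem of AGG needs care: the approximation error must be read as the
square root of the $\chi^2$-divergence. Remark~\ref{rem.root} shows that the
statement would otherwise be false.

\section{Summary of the statistical problem}\label{sec.problem}

Let $\psi_0,\psi_1,\dots$ be the Hermite functions. They are real, form an
orthonormal basis of $L_2(\R)$, and satisfy
\begin{equation}\label{eq.ladder}
\psi_k'=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}.
\end{equation}
A \emph{state} is a positive semidefinite matrix
$\rho=[\rho_{j,k}]_{j,k\ge0}$ of trace one. The data
$Y_\ell=(X_\ell,\Phi_\ell)$, $\ell=1,\dots,n$, are i.i.d.\ on
$\R\times[0,\pi]$ with density
\[
p_\rho(x,\phi)=\frac1\pi\sum_{j,k\ge0}\rho_{j,k}\,
\psi_j(x)\psi_k(x)\,e^{-i(j-k)\phi}.
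\]
The map $A\mapsto p_A$ is linear and sends a positive trace class matrix to a
nonnegative function with integral $\Tr A$. For matrices, $\|\cdot\|_1$ is the
trace norm and $\|\cdot\|_2$ the Hilbert--Schmidt norm.

With the convention $\tilde g(t)=\int g(x)e^{-itx}dx$, the \emph{pattern
functions} are
\begin{equation}\label{eq.pattern}
f_{j,k}(x)=\frac12\int_\R|t|\,\widetilde{\psi_j\psi_k}(t)\,e^{itx}\,dt,
\qquad F_{j,k}(x,\phi)=f_{j,k}(x)\,e^{i(j-k)\phi}.
\end{equation}
Like AGG, we start from the standard inversion formula: for every state,
\begin{equation}\label{eq.inversion}
\rho_{j,k}=\int_0^\pi\!\!\int_\R F_{j,k}(x,\phi)\,p_\rho(x,\phi)\,dx\,d\phi .
\end{equation}
See \citet{Leonhardt}, or equations (20)--(21) of \citet{ABM} for this
normalization.

Let $\Pi_N$ be the projection onto the first $N$ coordinates and put
$\rho_N=\Pi_N\rho\Pi_N$. Write
$\rho-\rho_N=(1-\Pi_N)\rho+\Pi_N\rho(1-\Pi_N)$. By Cauchy--Schwarz each term
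has trace norm at most $\|(1-\Pi_N)\rho^{1/2}\|_2$, which gives the familiar
bound
\begin{equation}\label{eq.bias}
\|\rho-\rho_N\|_2\le\|\rho-\rho_N\|_1\le2\sqrt{1-\Tr\rho_N}\longrightarrow0
\qquad(N\to\infty).
\end{equation}

\section{Density matrix estimation}\label{sec.estimation}

\subsection{Pattern function projection estimation}

Let $F^N=[F_{j,k}]_{j,k<N}$, extended by zeros. The PFP estimator is
$\hat\rho=n^{-1}\sum_{\ell}F^N(Y_\ell)$. By \eqref{eq.inversion} its mean is
$\rho_N$, and the next lemma controls its variance.

\begin{lemma}\label{lem.pattern}
For all $N$, $x$ and $\phi$ we have $\|F^N(x,\phi)\|_2\le16(N+2)$.
\end{lemma}

\begin{proof}
Put $v=(\psi_0,\dots,\psi_{N-1})^T$ and $G=vv^T$. Insert
$\pi|t|=\int_0^\infty(2-2\cos ty)\,y^{-2}dy$ into \eqref{eq.pattern}. The
entries of $G$ are Schwartz functions, so Fubini's theorem and Fourier
inversion give
\begin{equation}\label{eq.difference}
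[f_{j,k}(x)]_{j,k<N}=\int_0^\infty\frac{2G(x)-G(x+y)-G(x-y)}{y^2}\,dy .
\end{equation}

Let $V_M$ be the real span of $\psi_0,\dots,\psi_{M-1}$. By
\eqref{eq.ladder}, differentiation maps $V_M$ to $V_{M+1}$ with $L_2$ operator
norm at most $\sqrt{2M}$. Put $\Lambda=\sqrt{2N+4}$. For a unit vector
$\psi\in V_N$ and $m=0,1,2$, it follows that
\[
\psi^{(m)}(x)^2=\Big(\int_{-\infty}^x-\int_x^\infty\Big)\psi^{(m)}\psi^{(m+1)}
\le\|\psi^{(m)}\|_{L_2}\|\psi^{(m+1)}\|_{L_2}\le\Lambda^{2m+1}.
\]
Maximizing over $\psi$ gives $|v^{(m)}(x)|^2\le\Lambda^{2m+1}$ in Euclidean
norm. Hence, at every point,
\[
\|G\|_2=|v|^2\le\Lambda,\qquad
\|G''\|_2\le2|v|\,|v''|+2|v'|^2\le4\Lambda^3 .
\]
The integrand in \eqref{eq.difference} therefore has norm at most
$\min(4\Lambda^3,4\Lambda y^{-2})$, whose integral is $8\Lambda^2=16(N+2)$.
Finally, $|F_{j,k}|=|f_{j,k}|$.
\end{proof}

\begin{theorem}\label{th.pfp}
Let $\rho$ be any state and let $N=N(n)\to\infty$. If $N=o(n^{1/2})$, then
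$\E\|\hat\rho-\rho\|_2^2\to0$. If $N=o(n^{1/3})$, then
$\E\|\hat\rho-\rho\|_1\to0$.
\end{theorem}

\begin{proof}
By independence and Lemma~\ref{lem.pattern},
$\E\|\hat\rho-\rho_N\|_2^2\le256(N+2)^2/n$. An $N\times N$ matrix satisfies
$\|A\|_1\le\sqrt N\|A\|_2$. Thus
\begin{equation}\label{eq.risk}
\begin{split}
\E\|\hat\rho-\rho\|_2^2&\le\|\rho-\rho_N\|_2^2+256(N+2)^2/n,\\
\E\|\hat\rho-\rho\|_1&\le\|\rho-\rho_N\|_1+16(N+2)\sqrt{N/n},
\end{split}
\end{equation}
and \eqref{eq.bias} completes the proof.
\end{proof}

\subsection{Sieve maximum likelihood estimation}

Let $\mathcal Q_N$ be the set of states with $\sigma=\sigma_N$, and let
$\mathcal P_N=\{p_\sigma:\sigma\in\mathcal Q_N\}$. The SML estimator
$\bar\rho$ maximizes $\prod_\ell p_\sigma(Y_\ell)$ over the compact set
$\mathcal Q_N$. Write $p=p_\rho$ and $\bar p=p_{\bar\rho}$, and put
\[
h(p,q)^2=\int(\sqrt p-\sqrt q)^2,\qquad
\chi^2(p,q)=\int\frac{(p-q)^2}{q},\qquad
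\tau=\inf_{q\in\mathcal P_N}\sqrt{\chi^2(p,q)} .
\]

\begin{definition}
A \emph{$u$-bracket} is a pair of functions $l\le U$ with
$\int(U-l)^2\le u^2$. It contains the functions lying between $l$ and $U$. The
\emph{bracketing entropy} $H(u)$ is the logarithm of the least number of
$u$-brackets that cover $\{\sqrt q:q\in\mathcal P_N\}$.
\end{definition}

The hypothesis of AGG is the entropy integral inequality
\begin{equation}\label{eq.entropy}
\max\Big\{\delta,\ \int_{\delta^2/c}^{\delta}\sqrt{H(u)}\,du\Big\}
\le\frac{\sqrt n\,\delta^2}{c},
\end{equation}
where $c$ is a universal constant. Any $c\ge160$ will serve.

Below, $Pf=\int fp$, $P_nf=n^{-1}\sum_\ell f(Y_\ell)$ and
$\|f\|_P^2=Pf^2$. Ratios are taken on $\{p>0\}$, which almost surely contains
the data. We need one tail bound. Its first case is the inequality of
\citet{Maurer}, and its second is a bound of Bernstein type.

\begin{lemma}\label{lem.tail}
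Let $r,s>0$, let $a,b\in L_2(P)$ be nonnegative with $\|a-b\|_P\le r$, and put
$Z=\log\frac{1+a}{1+b}$. If $a\le b$, or if $s\le r$, then
\[
\mathbb P\big((P_n-P)Z>rs\big)\le e^{-ns^2/2}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=s/r$. We claim that
$e^{\lambda Z}-1-\lambda Z\le\lambda^2(a-b)^2/2$ pointwise. Where $Z\le0$, the
left side is at most $\lambda^2Z^2/2$, and $|Z|\le|a-b|$. If $Z>0$ at some
point, then $\lambda\le1$ by hypothesis. At such a point the exponential
series bounds the left side by
$\lambda^2(e^Z-1-Z)\le\lambda^2(e^Z-1)^2/2$, and $0<e^Z-1\le a-b$. This proves
the claim. Integrating gives
$Pe^{\lambda Z}\le1+\lambda PZ+s^2/2\le\exp(\lambda PZ+s^2/2)$. Now apply
Markov's inequality to $\exp\{n\lambda(P_n-P)Z\}$.
\end{proof}

We use the lemma on increments of the increasing function
$L(a)=\log\frac{1+a}2$, which satisfies
\begin{equation}\label{eq.L}
\tfrac12\log a\le L(a)\le\tfrac12(a-1).
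\end{equation}
Replacing the logarithm by $L$ is a variant of the averaging device of
\citet{BM}.

\begin{theorem}\label{th.sml}
Let $c\ge160$. For every state $\rho$, all $n$ and $N$, and every $\delta>0$
satisfying \eqref{eq.entropy},
\[
\mathbb P\big(h(p,\bar p)\ge\delta+\tau\big)\le3\exp(-n\delta^2/c^2).
\]
\end{theorem}

\begin{proof}
Since $h\le\sqrt2$, we may assume $\delta\le\sqrt2$ and $\tau<\infty$. Put
$t=\delta/c$. By \eqref{eq.entropy}, $nt^2\ge1$.

\emph{Scales.} Let $\varepsilon_k=2^{-k}\delta$, and let $K\ge0$ be the
largest integer with $\varepsilon_{K+1}\ge t\delta$, so that
$\varepsilon_K<4t\delta$. For $0\le k\le K$ set
\[
s_k=\sqrt2\sum_{j=0}^k\Big(\sqrt{H(\varepsilon_j)/n}+t\Big),
\qquad\text{so that}\qquad
\frac{ns_k^2}2\ge\sum_{j=0}^kH(\varepsilon_j)+(k+1)nt^2 .
\]
As $H$ is nonincreasing,
$\varepsilon_j\sqrt{H(\varepsilon_j)}\le
2\int_{\varepsilon_{j+1}}^{\varepsilon_j}\sqrt H$. Exchanging the sums and
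using \eqref{eq.entropy}, we get
\begin{equation}\label{eq.sum}
\sum_{k=0}^K\varepsilon_ks_k
\le2\sqrt2\sum_{j=0}^K\varepsilon_j\Big(\sqrt{H(\varepsilon_j)/n}+t\Big)
\le2\sqrt2\,(2t\delta+2t\delta)\le12t\delta .
\end{equation}
In particular $s_0\le12t\le\delta$.

\emph{A decreasing chain.} For each $k$ fix a minimal cover by
$\varepsilon_k$-brackets. Given $q\in\mathcal P_N$, let $U_k$ be the upper end
of a bracket of that cover containing $\sqrt q$, and put
\[
h=h(p,q),\qquad g=\sqrt{q/p},\qquad g_k=\min(U_0,\dots,U_k)/\sqrt p .
\]
Then $g_0\ge\dots\ge g_K\ge g$ and $\|g_k-g\|_P\le\varepsilon_k$. Also
$\|g-1\|_P\le h$ and $Pg=1-h^2/2$. With $g_{-1}=1$, we have
\[
L(g_K)=\sum_{k=0}^KZ_k,\qquad Z_k=\log\frac{1+g_k}{1+g_{k-1}} .
\]
Apply Lemma~\ref{lem.tail} to $Z_k$ with $s=s_k$. For $k\ge1$ we have
$0\le g_{k-1}-g_k\le g_{k-1}-g$, so the first case applies with
$r_k=2\varepsilon_k$. For $k=0$ the second case applies with
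$r_0=\|g_0-1\|_P+\delta\le h+2\varepsilon_0$.

The pair $(Z_k,r_k)$ is determined by $U_0,\dots,U_k$, so it takes at most
$\exp\sum_{j\le k}H(\varepsilon_j)$ values as $q$ varies. Outside an event of
probability at most $\sum_{k\ge0}e^{-(k+1)nt^2}\le2e^{-nt^2}$, we therefore
have $(P_n-P)Z_k\le r_ks_k$ for all $k$ and all $q$. Summing and using
\eqref{eq.sum} gives
\[
(P_n-P)L(g_K)\le12th+24t\delta .
\]
By \eqref{eq.L},
$PL(g_K)\le\frac12(Pg-1+\varepsilon_K)\le-h^2/4+2t\delta$. Since
$\log(q/p)\le4L(g)\le4L(g_K)$, we conclude that, simultaneously for all
$q\in\mathcal P_N$,
\begin{equation}\label{eq.uniform}
P_n\log(q/p)\le4P_nL(g)\le-h^2+48th+104t\delta .
\end{equation}

\emph{Comparison with one density.} Choose $q^*\in\mathcal P_N$ with
$\chi^2(p,q^*)\le\tau^2+t^2$ and put $R=p/q^*$. Then $PR\le1+\tau^2+t^2$.
Markov's inequality for $\prod_\ell R(Y_\ell)$ gives
$P_n\log R\le\tau^2+2t^2$ outside an event of probability at most
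$e^{-nt^2}$. Since $\bar p$ maximizes the likelihood,
\begin{equation}\label{eq.basic}
-P_n\log R\le P_n\log(\bar p/p)\le4P_nL\big(\sqrt{\bar p/p}\big).
\end{equation}
Outside the two exceptional events, \eqref{eq.uniform} now shows that
$h=h(p,\bar p)$ satisfies
\[
h^2\le\tau^2+2t^2+48th+104t\delta .
\]
If $h\ge\delta+\tau$, the left side is at least $\tau^2+\delta h$ and the
right side is at most $\tau^2+154th$. This is impossible, because
$154t<\delta$.
\end{proof}

Theorems~\ref{th.pfp} and~\ref{th.sml} contain the two theorems of AGG. The
rest of the paper gives complements, none of which was used above.

AGG assume $\tau\to0$, which restricts the state. Every density in
$\mathcal P_N$ is bounded by a polynomial times $e^{-x^2}$, so $\tau=\infty$
for every $N$ if, for example, $\rho$ is a thermal state with $X$ Gaussian of
variance greater than one. Convexity of the sieve removes the restriction.
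That maximum likelihood over a convex model tolerates Hellinger
misspecification is known from \citet{BB}, who credit the key observation to
W.~Su. Here it follows from \eqref{eq.uniform}.

\begin{proposition}\label{prop.convex}
Theorem~\ref{th.sml} also holds with $\tau$ replaced by $8d$, where
$d=\inf_{q\in\mathcal P_N}h(p,q)$.
\end{proposition}

\begin{proof}
Only the last step changes. Choose $q^*\in\mathcal P_N$ with
$64h(p,q^*)^2\le64d^2+t^2$, and put $b=\sqrt{q^*/p}$ and $R=\min(b^{-2},49)$.
Then
\[
R\le1+2(1-b)+63(1-b)^2 .
\]
For $b\ge1/7$ this follows from $b^{-2}=1+2(1-b)+(b^{-2}+2b^{-1})(1-b)^2$. For
$b<1/7$ the right side exceeds $49$. Hence
$PR\le1+64h(p,q^*)^2\le1+(8d)^2+t^2$.

It remains to check the inequality between the outer terms of
\eqref{eq.basic}. The sieve contains the positive density $\psi_0^2/\pi$, so
$\bar p>0$ at the data. Differentiating the log-likelihood at $\bar p$ in the
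direction $q^*-\bar p$ gives $P_n(1-q^*/\bar p)\ge0$. Moreover
\[
1-q^*/\bar p\le4L\big(\sqrt{\bar p/p}\big)+\log R .
\]
Indeed, where $R=p/q^*$ the right side is at least $\log(\bar p/q^*)$ by
\eqref{eq.L}, and where $R=49$ it is at least $\log(49/16)>1$. Applying $P_n$
finishes the proof.
\end{proof}

To find explicit solutions of \eqref{eq.entropy}, we repeat the volume
argument of \citet{GG}.

\begin{proposition}\label{prop.entropy}
We have $H(u)\le N^2\log(1+4N/u^2)$. Consequently
$\delta=2cN\sqrt{(\log n)/n}$ satisfies \eqref{eq.entropy} for $n\ge2$.
\end{proposition}

\begin{proof}
The set $\mathcal Q_N$ lies in the operator norm unit ball of a real space of
dimension $N^2$, so it contains an $\eta$-net of at most $(1+2/\eta)^{N^2}$
points. Each state in $\mathcal Q_N$ lies between $\sigma-\eta\Pi_N$ and
$\sigma+\eta\Pi_N$ for some net point $\sigma$. The square root of its density
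then lies between $\sqrt{(p_{\sigma-\eta\Pi_N})_+}$ and
$\sqrt{p_{\sigma+\eta\Pi_N}}$. This bracket has squared width at most
$\int p_{2\eta\Pi_N}=2\eta N$, and we take $\eta=u^2/(2N)$. For the stated
$\delta$ we get $H(\delta^2/c)\le N^2\log(1+n^2)\le4N^2\log n$. The left side
of \eqref{eq.entropy} is thus at most
$2\delta N\sqrt{\log n}=\sqrt n\delta^2/c$.
\end{proof}

\begin{corollary}\label{cor.sml}
For states $\sigma^{(n)}$ and $\rho$, we have
$h(p_\rho,p_{\sigma^{(n)}})\to0$ if and only if
$\|\sigma^{(n)}-\rho\|_1\to0$. If $N(n)\to\infty$ and $\delta_n\to0$ satisfy
\eqref{eq.entropy} and $\sum_n\exp(-n\delta_n^2/c^2)<\infty$, then
$\|\bar\rho-\rho\|_1\to0$ almost surely, for every state $\rho$. Such
$\delta_n$ exist whenever $N=o(\sqrt{n/\log n})$.
\end{corollary}

\begin{proof}
Splitting $\sigma-\rho$ into positive and negative parts gives
$h(p_\rho,p_\sigma)^2\le\int|p_\sigma-p_\rho|\le\|\sigma-\rho\|_1$. For the
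converse, \eqref{eq.inversion} and Lemma~\ref{lem.pattern} give, for every
$M$,
\begin{equation}\label{eq.inverse}
\|\sigma_M-\rho_M\|_2\le16(M+2)\int|p_\sigma-p_\rho|
\le32(M+2)\,h(p_\rho,p_\sigma).
\end{equation}
Hellinger convergence thus implies $\sigma^{(n)}_M\to\rho_M$. Applying
\eqref{eq.bias} to both states yields
$\limsup_n\|\sigma^{(n)}-\rho\|_1\le4\sqrt{1-\Tr\rho_M}$, and we let
$M\to\infty$.

Since $\rho_N/\Tr\rho_N\to\rho$ in trace norm, $d\to0$. The second assertion
now follows from Proposition~\ref{prop.convex} and the Borel--Cantelli lemma.
(Under the assumption $\tau\to0$ of AGG, Theorem~\ref{th.sml} suffices.) The
third follows from Proposition~\ref{prop.entropy}, for which
$\exp(-n\delta_n^2/c^2)=n^{-4N^2}$.
\end{proof}

\begin{remark}\label{rem.root}
In the arXiv version of AGG, the approximation error is described as the
$\chi^2$-distance to the sieve and printed as an argmin of $\chi^2$, without a
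square root. Theorem~\ref{th.sml} is false with $\tau^2=\inf\chi^2$ in place
of $\tau$, whatever the constants.

To see this, put $a_k=\|(\psi_k^2-\psi_0^2)/\psi_0\|_{L_2}\in(0,\infty)$ for
$k\ge1$. Take a diagonal state with positive entries $w_k$, where
$w_0\ge1/2$ and the others decrease so fast that
$w_{k+1}a_{k+1}\le w_ka_k/2$ and $kw_ka_k^2\to0$. Moving the mass of all
levels $k\ge N$ to level $0$ shows that
\[
\tau^2\le2\Big(\sum_{k\ge N}w_ka_k\Big)^2\le8w_N^2a_N^2=o(w_N/N).
\]
But $\bar\rho_{N,N}=0$, so \eqref{eq.inverse} with $M=N+1$ gives
$h(p,\bar p)\ge w_N/(32(N+3))$. Let $N(n)\to\infty$ so slowly that the
$\delta$ of Proposition~\ref{prop.entropy} is also $o(w_N/N)$. Then
$h(p,\bar p)\ge\delta+\tau^2$ with probability one for large $n$, although
$\exp(-n\delta^2/c^2)\to0$.
\end{remark}

\subsection{Wigner function estimation}

The Wigner function $W_A$ depends linearly on the Hermitian trace class matrix
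$A$, and satisfies $\|W_A\|_{L_2}^2=\|A\|_2^2/(2\pi)$ and
$\|W_A\|_\infty\le\|A\|_1/\pi$ \citep{Leonhardt}. As in AGG, these relations
carry \eqref{eq.risk} and Corollary~\ref{cor.sml} over to the plug-in
estimators.

\begin{corollary}
For every state $\rho$,
\[
\E\|W_{\hat\rho}-W_\rho\|_{L_2}^2\le\|W_{\rho_N}-W_\rho\|_{L_2}^2
+\frac{128(N+2)^2}{\pi n}.
\]
Under the conditions of Corollary~\ref{cor.sml}, $W_{\bar\rho}\to W_\rho$
almost surely, both in $L_2$ and uniformly.
\end{corollary}

\section{Concluding remarks}

We end with three comments on the scope of the arguments.

\begin{itemize}
\item \emph{Pattern functions.} Lemma~\ref{lem.pattern} bounds
$\sup_x\sum_{j,k}f_{j,k}(x)^2$, which is all that the variance requires. It
does not reprove the bound of \citet{GG} on the larger quantity
$\sum_{j,k}\sup_xf_{j,k}(x)^2$.

\item \emph{Other models.} The proof of Theorem~\ref{th.sml} uses nothing
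about $\mathcal P_N$ beyond \eqref{eq.entropy} and the existence of a
maximizer, and Proposition~\ref{prop.convex} adds only convexity. Both
Hellinger bounds therefore apply also to homodyne data with detector noise.

\item \emph{Rates.} We have not optimized the constants, and we do not claim
that the growth conditions on $N$ are necessary.
\end{itemize}

\end{document}
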